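# Sharp Speed Limits for Scaling Maneuvers of Large Bearing-Constrained Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how quickly two leaders can rescale a large formation when information travels at finite speed and bearings must stay within an angle $\epsilon\le\pi/12$ of their desired values. Lengths are measured in half leader spacings. A translation by a fixed distance takes time $O(1/\epsilon)$. Suppose that the agents densely fill a sufficiently large disk around the leaders, in any ambient dimension, and that all bearings are constrained. We prove that the least time for an expansion by a factor $\sigma$ is then $\sigma^{(1+\sin\epsilon)/(2\sin\epsilon)}$, up to absolute constants. The lower bound holds for every control law. One causal law, which uses relayed leader data and each agent's own state, attains the exponent on all time scales. On a sufficiently large square lattice with eight neighbors per agent, the least time is $\Theta\big((1+\sqrt2)^{|\ln\sigma|/(2\epsilon)}\big)$ for fixed $\sigma$ and small $\epsilon$. For dense formations, bounded acceleration forces an exponential time even without delays.

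## I. Introduction

Formation scale can be controlled through relative positions [2], distances [3], or bearings [1]. Bearings are attractive because neither translation nor scaling changes them, so one control law handles both maneuvers. Zhao and Zelazo [1, Theorem 4] obtained exact tracking of arbitrary translations and scalings, at a convergence rate independent of the formation size. In their law, however, each follower uses the simultaneous accelerations of its neighbors. A change in the leaders' motion therefore reaches every agent instantly. Later work treats finite-time tracking [4] and nonuniform scaling [5]. To our knowledge, it has not been determined how much of this exact tracking can survive when information takes time to travel.

Known limitations of large formations include disturbance amplification [6], loss of coherence [7], vanishing stability margins [8], and instability of higher-order consensus [9]. These results concern linear feedback and desired relative positions that are constant. The impossibility result in [10] allows nonlinear controllers, but concerns vehicle strings. None of them distinguishes scaling from translation.

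The closest mathematical work is on mappings of a continuum. John [11] showed that, under a small strain, rotation accumulates only logarithmically across length scales. Maps that turn every chord by at most $\epsilon$ are called $\delta$-monotone, with $\delta=\cos\epsilon$, and are quasiconformal [12]. In the plane their distortion is at most $K=(1+\sin\epsilon)/(1-\sin\epsilon)$, and their growth is governed by the powers $K$ and $1/K$; see [13]. These exponents, and the radial stretch that attains them, are classical. Our problem needs an estimate for finitely many points, with constraints on graph edges only and with an additive error of order $\epsilon$. It also needs a causal construction. Our lower bounds sum constraints along crossing spirals, an idea taken from Michell's torsion truss [14].

We make three contributions. Firstly, we bound the change of scale that any law can achieve in a given time on a formation that densely fills a disk. Secondly, we construct a causal law that attains the exponents of this bound. The match is exact when all bearings are constrained. Thirdly, we treat sparse graphs and saturation. The exponential time persists on nondegenerate triangulations, and we find its exact base on the square lattice with diagonals. On that lattice, the position–velocity law of [1] has a bearing error bounded away from zero however slowly the leaders rescale, provided the lattice is large compared with the duration. The proposed law has an error that tends to zero with growing duration, uniformly in the size.

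Section II states the problem and proves the geometric estimate. Section III gives the speed limit and the control law. Section IV treats sparse graphs and saturation, and Section V concludes.

## II. The Causal Maneuver Problem and Solid Formations

Take $n$ agents with distinct nominal positions $x_i\in\mathbb R^d$, $d\ge2$. Agents 1 and 2 are the leaders. The origin and the unit of length are chosen so that $x_1=-x_2$ is a unit vector. Put $\bar N=\max_i\|x_i\|$. The followers obey $\dot p_i=v_i$, $\dot v_i=u_i$. All agents rest at their nominal positions for $t\le0$.

A *maneuver* is a $C^2$ pair $c(t)\in\mathbb R^d$, $s(t)>0$, equal to $(0,1)$ for $t\le0$. Its target formation is $p_i^*(t)=c(t)+s(t)x_i$, and the leaders satisfy $p_i=p_i^*$.

An undirected graph with edge set $\mathcal E$ lists the pairs whose bearings are constrained. It need not be the communication graph. The *bearing error* is
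$$\operatorname{err}(p)=\max_{(i,j)\in\mathcal E}\angle(p_j-p_i,\;x_j-x_i),$$
where the angle is taken to be $\pi$ if $p_i=p_j$.

Throughout, $0<\epsilon\le\pi/12$ and
$$K=\frac{1+\sin\epsilon}{1-\sin\epsilon},\qquad a=1-\frac1K=\frac{2\sin\epsilon}{1+\sin\epsilon},\qquad b=K-1=\frac{2\sin\epsilon}{1-\sin\epsilon}.$$
Then $\epsilon\le a\le b\le3\epsilon$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute. The value of $C$ may change from line to line.

### A. Maneuvers with Finite Information Speed

Let $\tau_i=\max\{\|x_i\|-1,0\}$. A control law is *causal* if $p_i(t)$ depends only on the maneuver up to time $t-\tau_i$, and no agent moves when the leaders never move. Every causal law satisfies
$$p_i(t)=x_i\qquad\text{for }t\le\tau_i. \tag{1}$$
The lower bounds for delays use only (1). They allow nonlinear and dynamic controllers, unlimited bandwidth, and unbounded inputs.

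For example, suppose that links have nominal length at most $\ell_0$ and that each hop takes time at least $\tau$. Then (1) holds with $\tau/\ell_0$ as the unit of time. Conversely, if messages reach agent $i$ within time $\tau_0+\tau_i$, a causal law can be implemented by letting the leaders act $\tau_0$ after they transmit.

**Problem 1 (Reaction Time).** Given $\sigma>0$, find the infimum $T^*(\sigma,\epsilon)$ of the times $T\ge0$ for which there are a maneuver and a $C^2$ motion such that:

(a) $s(t)=\sigma$ for $t\ge T$, and $p(t)=p^*(t)$ for all large $t$;

(b) (1) holds, and $\operatorname{err}(p(t))\le\epsilon$ for all $t$.

The answer will be expressed through
$$R(\sigma,\epsilon)=\begin{cases}\sigma^{1/a},&\sigma\ge1,\\ \sigma^{-1/b},&\sigma\le1.\end{cases}$$

Two elementary facts are used repeatedly.

*Convexity.* The nonzero vectors within angle $\epsilon$ of a given vector are closed under positive combinations. Hence the set $\{p:\operatorname{err}(p)\le\epsilon\}$ is convex.

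*Triangles.* Call $\mu_{ij}=\|p_i-p_j\|/\|x_i-x_j\|$ the *stretch* of a pair. Let $\operatorname{err}(p)\le\epsilon$, and let $i,j,k$ be mutually adjacent, with nominal angles at $j$ and $k$ in $[40^\circ,95^\circ]$. Each angle changes by at most $2\epsilon\le30^\circ$. The law of sines gives
$$|\ln(\mu_{ij}/\mu_{ik})|\le C\epsilon. \tag{2}$$

### B. Properties of Solid Formations

**Definition 1 (Solid Formation).** Let $N\ge2$, $0<h\le1/100$, and $3\le\varrho\le\infty$. The formation is *$(N,h,\varrho)$-solid* if there is a plane $\Pi$ through the leaders such that:

(a) every $y\in\Pi$ with $\|y\|\le N$ is a convex combination of nominal positions within distance $h$ of $y$;

(b) any two agents at nominal distance at most $\varrho$ are adjacent.

The agents need not be regularly spaced or lie in $\Pi$. The case $\varrho=\infty$ means that all bearings are constrained.

Choose the weights $w_i(y)$ in (a) measurably, and set $f(y)=\sum_iw_i(y)p_i$. Let $\omega_\theta$ be the unit vector of $\Pi$ at angle $\theta$. The *scale at radius $r$* is
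$$S(r)=\frac1{2\pi r}\int_0^{2\pi}\omega_\theta^Tf(r\omega_\theta)\,d\theta .$$
It equals 1 if the agents within distance $h$ of the circle are at their nominal positions. We first compare $S(1)$ with the scale of the leaders.

**Lemma 1.** In a solid formation, if $\operatorname{err}(p)\le\epsilon$ and $\|p_1-p_2\|=2s$, then $S(1)=se^{O(\epsilon)}$.

*Proof.* Call a pair of agents *diametral* if their nominal positions are within $h$ of the two ends of a diameter of the unit circle in $\Pi$. Consider two such pairs whose diameters meet at an angle of at least $45^\circ$. The ends of the diameters form a rectangle with sides longer than $0.76$. A longer side forms a right triangle with each diagonal. In this triangle, the angles opposite the diagonal and that side are $90^\circ$ and an angle in $[45^\circ,67.5^\circ]$.

Moving the vertices by at most $h$ changes these angles by less than $5^\circ$. The four agents are mutually adjacent, so by (2) the stretches of the two pairs agree up to a factor $e^{O(\epsilon)}$. Every diameter meets either the leaders' diameter or its perpendicular at an angle of at least $45^\circ$. Hence every diametral pair has stretch $se^{O(\epsilon)}$.

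For a diametral pair near $\pm\omega_\theta$, the vector $x_i-x_j$ is within $1^\circ$ of $\omega_\theta$. Therefore
$$\omega_\theta^T(p_i-p_j)=se^{O(\epsilon)}\,\omega_\theta^T(x_i-x_j).$$
Averaging with the weights $w_i(\omega_\theta)w_j(-\omega_\theta)$ gives $\omega_\theta^T[f(\omega_\theta)-f(-\omega_\theta)]=2se^{O(\epsilon)}$. Integration over $\theta$ completes the proof. ∎

The next result limits how fast the scale can vary with the radius.

**Lemma 2.** There is an absolute constant $C_0$ such that the following holds with $\kappa=1+C_0h/\varrho$. Under the assumptions of Lemma 1, for $2\le r_*\le N$ we have $S(r_*)>0$ and
$$-\kappa b\ln r_*-C_0\epsilon\;\le\;\ln\frac{s}{S(r_*)}\;\le\;\kappa a\ln r_*+C_0\epsilon. \tag{3}$$

*Proof.* We estimate one chord, then one annulus, and then sum over annuli.

*Step 1: one chord.* Let $J$ be the rotation by $90^\circ$ in $\Pi$, extended by zero on $\Pi^\perp$. Take $y,y'$ in the disk with $L=\|y'-y\|\in[1/8,\varrho-2h]$. Draw indices $I,I'$ independently with laws $w(y),w(y')$, and put $e=x_{I'}-x_I$ and $q=p_{I'}-p_I$.

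The two agents are distinct and adjacent, and $\|e-(y'-y)\|\le2h\le3h\|e\|/L$. Since $Je\perp e$ and $\|Je\|\le\|e\|$,
$$|q^TJe|\le\sin\epsilon\,\|e\|\|q\|,\qquad q^T(y'-y)\ge(\cos\epsilon-3h/L)\|e\|\|q\|.$$
Put
$$\vartheta=\frac{\sin\epsilon}{\cos\epsilon-3h/L}=(1+O(h/L))\tan\epsilon,$$
so that $\vartheta\le0.36$. Taking expectations and using independence gives
$$\big|[f(y')-f(y)]^TJ(y'-y)+\gamma(y)+\gamma(y')\big|\le\vartheta\,[f(y')-f(y)]^T(y'-y), \tag{4}$$
where $\gamma(y)=\sum_iw_i(y)\,p_i^TJ(x_i-y)$.

*Step 2: one annulus.* Let $r'=re^\delta$ with $0<\delta\le0.29$, and write $S=S(r)$, $S'=S(r')$. Apply (4) to $y=r\omega_\theta$ and $y'=r'\omega_{\theta\pm\phi}$, assuming that their distance $L$ is admissible in Step 1. Resolve $f$ into radial and tangential components and average over $\theta$.

The mean of the expression inside the absolute value is
$$\pm rr'\sin\phi\,(S-S')$$
plus terms independent of the sign. The latter include both $\gamma$ terms. The mean of the right-hand side is
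$$\vartheta rr'\big[(e^\delta-\cos\phi)S'+(e^{-\delta}-\cos\phi)S\big]$$
plus a term odd in the sign. Adding the two inequalities and using the triangle inequality removes the extra terms:
$$\sin\phi\,|S'-S|\le\vartheta\big[(e^\delta-\cos\phi)(S'-S)+2(\cosh\delta-\cos\phi)S\big]. \tag{5}$$

Suppose $S>0$. Use (5) twice, with $\phi=m_\pm\delta$, where
$$m_\pm=\frac{1\pm\sin\epsilon}{\cos\epsilon}\in[0.76,1.31].$$
We obtain, respectively,
$$\pm\frac{S'-S}{S}\le\frac{2\vartheta(\cosh\delta-\cos\phi)}{\sin\phi\mp\vartheta(e^\delta-\cos\phi)}. \tag{6}$$
For the upper sign, $\sin\phi\ge0.97\delta$ and $e^\delta-\cos\phi\le1.42\delta$, so the denominator exceeds $0.4\delta$. For the lower sign, the denominator exceeds $0.74\delta$ and the fraction is at most $\delta$. In particular, $S'>0$.

By Taylor expansion, the right-hand side of (6) is
$$\frac{(1+m_\pm^2)\tan\epsilon}{m_\pm\mp\tan\epsilon}\,\delta\,\big(1+O(\delta+h/L)\big).$$
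The first factor equals $2m_\pm\tan\epsilon$, which is $b$ for the upper sign and $a$ for the lower sign. Since $L\ge r'-r$, it follows that
$$-a\delta(1+Cz)\le\ln\frac{S'}{S}\le b\delta(1+Cz),\qquad z=\delta+\frac h{r'-r}. \tag{7}$$

*Step 3: summation.* Let $\ell(r)=\min\{\sqrt r,\varrho\}$. Since $\int_1^2dr/\ell(r)>1/4$, we can divide $[1,r_*]$ into intervals $[r,r']$ on each of which the integral of $1/\ell$ lies in $[1/8,1/4]$. Then
$$\ell(r)/8\le r'-r\le\ell(r')/4 .$$
This implies $r'\le4r/3$ and $\delta\le0.29/\sqrt r$. Moreover,
$$1/8\le r'-r\le L\le\sqrt{1+m_\pm^2}\,(r'-r)\le0.42\varrho,$$
so Step 2 applies to each interval. Summing over the intervals,
$$\sum\delta z\le C\sum\delta r^{-1/2}+\frac{8h}{\varrho}\ln r_*\le C+\frac{8h}\varrho\ln r_* .$$
Adding the inequalities (7) and using Lemma 1 proves (3). ∎

## III. The Speed Limit and a Causal Control Law

In this section we turn Lemma 2 into a bound on the leaders' scale as a function of time. We then give a control law with the same exponents.

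### A. A Limit for All Control Laws

**Theorem 1 (Speed Limit).** Let an $(N,h,\varrho)$-solid formation move subject to (1). If $\operatorname{err}(p(T))\le\epsilon$ at a time $T\in[0,N-2]$, then
$$-\kappa b\ln(1+T)-C\epsilon\le\ln s(T)\le\kappa a\ln(1+T)+C\epsilon. \tag{8}$$

*Proof.* Every agent within $h$ of the circle of radius $T+2$ has $\tau_i>T$. Hence $S(T+2)=1$ at time $T$. Apply Lemma 2 and use $\ln(T+2)\le\ln(1+T)+\ln2$. ∎

For $2\le T\le N-2$, rescaling by a fixed factor in time $T$ thus causes an error of order at least $1/\ln T$. In particular, no implementation subject to (1) retains the exact tracking of [1, Theorem 4].

### B. A Control Law Attaining the Exponents

The construction gives each radius its own scale. The following form of the classical radial stretch identifies the admissible profiles.

**Lemma 3.** Let $F$ be continuous and piecewise $C^1$ on $[0,\bar N]$, with $-a\le rF'(r)\le b$. Put $\Psi(y)=e^{F(\|y\|)}y$. For distinct $y,y'$ in the ball of radius $\bar N$,
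$$\angle\big(\Psi(y')-\Psi(y),\,y'-y\big)\le\epsilon,\qquad\|\Psi(y')-\Psi(y)\|\ge K^{-1}e^{\min F}\|y'-y\|.$$

*Proof.* The Jacobian of $\Psi$ is $e^F(I+k\omega\omega^T)$, with $k=rF'(r)$ and $\omega=y/\|y\|$. For $k\in[-a,b]$,
$$\|(I+k\omega\omega^T)-(1+k/2)I\|=|k|/2\le(1+k/2)\sin\epsilon .$$
The Jacobian therefore turns every vector by at most $\epsilon$. Also, $I+k\omega\omega^T\succeq K^{-1}I$. Integrating along the segment from $y$ to $y'$ gives both claims. ∎

Fix $\eta>0$, and choose $\eta_0>0$ with
$$(e^{\eta_0}-1)K\bar N\le\eta\min_{i\ne j}\|x_i-x_j\|.$$
Let $\chi:\mathbb R\to[-b,a]$ be smooth and nondecreasing, with $\chi(0)=0$, $\chi(z)=a$ for $z\ge\eta_0$, and $\chi(z)=-b$ for $z\le-\eta_0$. For each $t$, solve the scalar equation
$$r\,\partial_rF(r,t)=-\chi\big(\ln s(t-r+1)-F(r,t)\big),\qquad F(\bar N,t)=\ln s(t-\bar N+1) \tag{9}$$
inward from $r=\bar N$ to $r=1$. Put $F(r,t)=F(1,t)$ for $r<1$. The control law is
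$$q_i(t)=c(t-\tau_i)+e^{F(\|x_i\|,t)}x_i,\qquad u_i=\ddot q_i-k_p(p_i-q_i)-k_v(v_i-\dot q_i), \tag{10}$$
with $k_p,k_v>0$.

Three comments are in order. Firstly, (9) is a rate limiter in the variable $\ln r$: moving inward, it pursues increasingly recent values of $\ln s$ at the largest slope that Lemma 3 allows. Secondly, $q_i$ is $C^2$ and depends only on the maneuver up to time $t-\tau_i$, so the law is causal. Thirdly, each follower needs its nominal position, its own state, and the relayed history of the maneuver. This is more information than the laws in [1] use.

**Theorem 2 (Causal Tracking).** Consider any formation and any edge set. Suppose that the maneuver satisfies
$$-b\ln(1+T)\le\ln\frac{s(t)}{s(t-T)}\le a\ln(1+T)\qquad\text{for all }t\text{ and all }T\in[0,\bar N-1]. \tag{11}$$
Let $\zeta=\eta+K\sup\|\dot c\|/\inf s$, with $\zeta=\eta$ if $c\equiv0$, and assume $\zeta<1$. Under (10),
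$$\operatorname{err}(p(t))\le\epsilon+\arcsin\zeta\qquad\text{for all }t.$$
If the leaders stop at time $t_1$, then $p(t)=p^*(t)$ for $t\ge t_1+\bar N-1$.

*Proof.* The initial conditions give $p_i\equiv q_i$ for every follower. Fix $t$, and put
$$z(r)=\ln s(t-r+1)-F(r,t),$$
so that $z(\bar N)=0$. We claim that $|z(1)|\le\eta_0$.

If $z(1)>\eta_0$, let $r_1>1$ be the first radius at which $z=\eta_0$. On $[1,r_1]$ we have $r\partial_rF=-a$. By (11),
$$z(1)-z(r_1)=\ln\frac{s(t)}{s(t-r_1+1)}-a\ln r_1\le0,$$
a contradiction. The lower inequality in (11) excludes $z(1)<-\eta_0$ in the same way.

The slope bound gives $\min_rF\ge F(1,t)-\ln\bar N$. We also have $e^F\ge\inf s$, because below that level (9) does not allow $F$ to decrease as $r$ decreases.

Apply Lemma 3 to $F(\cdot,t)$. For a pair containing a follower, $p_j-p_i$ differs from $\Psi(x_j)-\Psi(x_i)$ by at most two terms.

- The translation term has norm at most $\sup\|\dot c\|\,\|x_j-x_i\|$.
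- If one agent is a leader, there is a term of norm $|s(t)-e^{F(1,t)}|\le(e^{\eta_0}-1)e^{F(1,t)}$.

By Lemma 3 and the choice of $\eta_0$, their sum has norm at most $\zeta\|\Psi(x_j)-\Psi(x_i)\|$. It changes the direction by at most $\arcsin\zeta$. The pair of leaders has zero error.

Finally, if the maneuver is constant on $[t-\bar N+1,t]$, then $F(\cdot,t)\equiv\ln s(t)$ and $q_i(t)=p_i^*(t)$. ∎

Since $\eta$ is arbitrary, comparison with (8) shows that the envelope (11) cannot be widened on solid formations for $T\le N-2$, apart from the factor $\kappa$ and the term $C\epsilon$.

For a pure translation, the law reduces to $p_i=x_i+c(t-\tau_i)$. Its error is at most $\arcsin(\sup\|\dot c\|)$ whenever $\sup\|\dot c\|<1$. The leaders can therefore cover a distance $D$ in any time exceeding $D/\sin\epsilon$, in every formation.

### C. The Reaction Time

**Theorem 3 (Reaction Time).** Write $R=R(\sigma,\epsilon)$. Every formation satisfies
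$$1+T^*\le\min\{\bar N,R\}.$$
Every $(N,h,\varrho)$-solid formation satisfies
$$1+T^*\ge C^{-1}\min\{N,R^{1/\kappa}\}.$$
In particular, if $\varrho=\infty$ and $N\ge R$, then $R/C\le1+T^*\le R$.

*Proof.* Let $T$ be feasible in Problem 1. If $T>N-2$, then $1+T\ge N/2$. Otherwise, (8) and $a,b\ge\epsilon$ give $\ln(1+T)\ge\kappa^{-1}\ln R-C$.

For the upper bound, suppose that a configuration $y$ and a radius $r_*\ge1$ satisfy
$$\operatorname{err}(y)\le\epsilon,\qquad y_i=\sigma x_i\ \ (i=1,2),\qquad y_i=x_i\ \ (\|x_i\|>r_*). \tag{12}$$
Let the agents wait until time $r_*-1$ and then traverse the segment from $x$ to $y$ in an arbitrarily short time. Later, once time $\bar N-1$ has passed, let them traverse the segment from $y$ to $\sigma x$. The leaders are at rest during this second stage. By convexity the error never exceeds $\epsilon$, so $1+T^*\le r_*$.

The choice $y=\sigma x$ gives $r_*=\bar N$. To obtain $r_*=R$, use Lemma 3 with $F=\ln\sigma$ for $r\le1$, $F=0$ for $r\ge R$, and $F$ affine in $\ln r$ in between. ∎

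For a doubling of scale, $R\approx75$ at a tolerance of $5^\circ$, and $R\approx6\times10^8$ at $1^\circ$. When the tolerance is this small, the reaction time is of the order of the time needed to inform the whole disk, unless the disk is extremely large.

**Remark 1.** Let $\alpha^*$ be the supremum of the rates $\alpha$ for which some causal law keeps the error at most $\epsilon$ for all pure scalings with $|\dot s/s|\le\alpha$. For a solid formation with $N>2$,
$$\frac{a\ln\bar N}{\bar N-1}\le\alpha^*\le\frac{\kappa a\ln N+C\epsilon}{N-2}.$$
The upper bound is Theorem 1 at $T=N-2$. The lower bound follows from concavity of the logarithm and Theorem 2, applied with tolerances increasing to $\epsilon$ and with $\eta$ small. Thus $\alpha^*\sim a\ln N/N$ as $N\to\infty$, when $\varrho=\infty$ and $\bar N\sim N$.

## IV. Sparse Graphs and Acceleration Saturation

Solid formations have many constrained bearings per agent. We now consider graphs with few neighbors, and then replace delays by an input bound.

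### A. Triangulated Formations

**Theorem 4.** Suppose that a planar disk of radius $N$, centered at the origin and containing the leaders, is covered by a geometric simplicial complex with the following properties:

(a) its vertices are nominal positions and include the leaders;

(b) its edges belong to $\mathcal E$ and have length at most 3;

(c) each maximal simplex has dimension at least two, and its inradius is at least $\theta_0>0$ times its diameter.

There is $\Lambda=\Lambda(d,\theta_0)\ge1$ such that, whenever $\Lambda\epsilon\le\pi/12$,
$$1+T^*\ge C^{-1}\min\{N,R(\sigma,\Lambda\epsilon)\}.$$

*Proof.* Let $T$ be feasible. We may assume $T+6\le N$, since otherwise $1+T\ge N/6$. Let $f$ be the piecewise affine interpolant of $p(T)$.

By the law of sines, the edges of a maximal simplex have a common stretch $\mu$ up to a factor $1+O(\epsilon)$. The constants here depend on $d$ and $\theta_0$. The linear part $A$ of $f$ therefore satisfies $\|Ae-\mu e\|=O(\epsilon)\mu\|e\|$ for the edge vectors, and hence for all vectors $e$ parallel to the simplex. By convexity, $f$ turns every chord of the disk by at most $\Lambda\epsilon$, for a suitable $\Lambda$.

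Sample $f$ on a sufficiently fine finite subset of the disk that contains the leaders. This gives an $(N-1,1/100,\infty)$-solid formation with error at most $\Lambda\epsilon$. By (1) and (b), it has $S(T+5)=1$. Lemma 2 now gives the claim. ∎

### B. The Square Lattice

Let the nominal positions be the integer points of $[-N,N]^2$, $N\ge10$, with leaders at $(\pm1,0)$. Join each point to its horizontal, vertical and diagonal neighbors. This repeats the braced square used as an example in [1], with both diagonals present. Let $\mathcal B$ be the bearing Laplacian, so that
$$p^T\mathcal Bp=\sum_{\{i,j\}\in\mathcal E}\|P_{ij}(p_i-p_j)\|^2,$$
where $P_{ij}$ is the orthogonal projection onto $(x_i-x_j)^\perp$. Put $\lambda=1+\sqrt2=\cot(\pi/8)$.

On the disk of radius $N-2$, let $f$ be the box-spline average of $p$ described in the Appendix. Define
$$\hat S(r)=\frac1{8r}\sum_{k=0}^7\omega_{k\pi/4}^Tf(r\omega_{k\pi/4}).$$

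**Lemma 4.** On the square lattice, the following hold.

(a) If $\operatorname{err}(p)\le\epsilon$ and $\|p_1-p_2\|=2s$, then for integers $k\ge0$ with $\lambda^k\le N-2$,
$$|\ln(\hat S(\lambda^k)/s)|\le k(2\epsilon+C\epsilon^2)+C\epsilon .$$

(b) For every $p$ and $1\le r\le(N-2)/\lambda$,
$$|\hat S(\lambda r)-\hat S(r)|\le C\sqrt{p^T\mathcal Bp/r}.$$

*Proof.* Let $\bar f(y)$ be the average of $Q^Tf(Qy)$ over the 16 symmetries $Q$ of the regular octagon with vertices $\omega_{k\pi/4}$. These symmetries permute the eight edge directions. The map $\bar f$ sends each mirror line of the octagon into itself. Consider the points
$$y_0=(r,0),\qquad y_1=\frac r{\sqrt2}(\lambda,1),\qquad y_2=(\lambda r,0).$$
They lie on mirror lines, so for some $H$,
$$\bar f(y_0)=(\rho_0,0),\qquad\bar f(y_1)=H(\lambda,1),\qquad\bar f(y_2)=(\rho_2,0),$$
where $\rho_0=r\hat S(r)$ and $\rho_2=\lambda r\hat S(\lambda r)$. The chords $y_1-y_0$ and $y_2-y_1$ have directions $\pi/4$ and $-\pi/4$.

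(a) By (17) in the Appendix and convexity, $f$ turns chords in the eight edge directions by at most $\epsilon$. The same holds for $\bar f$. Hence $H>0$, and for some $|\epsilon_1|,|\epsilon_2|\le\epsilon$,
$$\rho_0=H\big[\lambda-\cot(\pi/4+\epsilon_1)\big],\qquad\rho_2=H\big[\lambda+\cot(\pi/4+\epsilon_2)\big].$$
Both are positive, since $\cot(\pi/6)<\lambda$. Using $(\lambda+1)/(\lambda-1)=\lambda$ and $\lambda^2-1=2\lambda$, we obtain
$$\left|\ln\frac{\hat S(\lambda r)}{\hat S(r)}\right|\le\left(\frac2{\lambda-1}+\frac2{\lambda+1}\right)\epsilon+C\epsilon^2=2\epsilon+C\epsilon^2 .$$

It remains to compare $\hat S(1)$ with $s$. Any two edges in $[-3,3]^2$ are connected by a bounded chain of isosceles right triangles. By (2), all these edges have stretch $\mu e^{O(\epsilon)}$ for a common $\mu$. Since $p_1-p_2$ is the sum of two horizontal edge vectors, $s=\mu e^{O(\epsilon)}$. Integrating (17) along the four diameters gives $\hat S(1)=\mu e^{O(\epsilon)}$.

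(b) Put
$$D_1=(1,-1)\cdot[\bar f(y_1)-\bar f(y_0)],\qquad D_2=(1,1)\cdot[\bar f(y_2)-\bar f(y_1)].$$
Since $\lambda^2=2\lambda+1$,
$$\lambda D_1+D_2=\rho_2-\lambda\rho_0=\lambda r\,[\hat S(\lambda r)-\hat S(r)].$$
Each $D_j$ measures a component normal to its nominal chord. By (17), it is a linear combination, with bounded coefficients, of the normal components of $O(r)$ edge vectors. The Cauchy–Schwarz inequality gives $|D_j|\le C\sqrt{r\,p^T\mathcal Bp}$. ∎

The constant 2 in part (a) turns out to be optimal.

**Theorem 5 (Lattice Reaction Time).** There is an absolute $\epsilon_0>0$ with the following property. For every $\sigma>0$ there is $C_\sigma$ such that, on the square lattice and for all $\epsilon\le\epsilon_0$,
$$C_\sigma^{-1}\le\frac{1+T^*(\sigma,\epsilon)}{\min\{N,\;(1+\sqrt2)^{|\ln\sigma|/(2\epsilon)}\}}\le C_\sigma .$$

*Proof.* For the lower bound, let $T$ be feasible, and let $k$ be the least integer with $\lambda^k\ge T+3$. If $\lambda^k>N-2$, then $1+T\ge N/C$. Otherwise, (1) gives $\hat S(\lambda^k)=1$ at time $T$. Lemma 4(a) then gives $k\ge|\ln\sigma|/(2\epsilon)-C_\sigma$, and $T+3>\lambda^{k-1}$ yields the bound.

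For the upper bound, Theorem 3 gives $1+T^*\le\sqrt2N$. It remains to construct a configuration satisfying (12) with a suitable $r_*$.

Identify $\mathbb R^2$ with $\mathbb C$. Put $e_\pm=e^{\pm\mathrm i\pi/4}$ and $\nu=\frac12\ln\lambda$. In the sector $|\arg z|\le\pi/8$, write $z=z_+e_++z_-e_-$ with $z_\pm>0$. There $1/\lambda\le z_+/z_-\le\lambda$. Define
$$U(z)=z_+(\ln z_+-\mathrm i\nu)e_++z_-(\ln z_-+\mathrm i\nu)e_- .$$
This has the form $U(z)=z(\xi+\psi(\theta))$, where $\xi=\ln|z|$, $\theta=\arg z$, and $\psi(-\theta)=\overline{\psi(\theta)}$. On the ray $\theta=\pi/8$ we have $z_+=\lambda z_-$ and
$$U(z)=z(\ln z_-+\nu)+\sqrt2\,\nu\,(z_++\mathrm iz_-).$$
Since $\arg(z_++\mathrm iz_-)=\pi/8$, the value $\psi(\pi/8)$ is real and equals $\psi(-\pi/8)$. Thus $\psi$ extends to a continuous, piecewise smooth function of period $\pi/4$. This defines $U$ for all $z\ne0$.

Let $\partial_g$ denote the directional derivative along $g$. In the original sector, for $g=e_+,e_-,1,\mathrm i$, the values of $\operatorname{Im}(\partial_gU/g)$ are
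$$-\nu,\qquad\nu,\qquad\tfrac12\ln(z_+/z_-),\qquad-\tfrac12\ln(z_+/z_-).$$
By rotational symmetry, in every sector and for all eight edge directions,
$$|\operatorname{Im}(\partial_gU/g)|\le\nu. \tag{13}$$

For a real $C^1$, piecewise $C^2$ function $F$, set
$$\Psi(z)=z\exp\big(F(\xi)+F'(\xi)\psi(\theta)\big).$$
With $\mathcal D=(z/g)\partial_g$, the functions $\mathcal D\xi$ and $\mathcal D\psi$ are bounded, and
$$\frac{\partial_g\Psi}g=e^{F+F'\psi}\big[1+F'\mathcal D(\xi+\psi)+F''\psi\,\mathcal D\xi\big],\qquad\frac{\partial_gU}g=\xi+\psi+\mathcal D(\xi+\psi).$$
By (13), there is an absolute $M\ge1$ such that
$$|\arg(\partial_g\Psi/g)|\le\nu\big(|F'|+M|F''|\big)+M|F'|^2 \tag{14}$$
whenever $|F'|$ and $|F''|$ are below an absolute constant.

Put $k_0=\epsilon/\nu-M\epsilon^2/\nu^3$, which is positive for small $\epsilon$. Take $F$ monotone, equal to $\ln\sigma$ for $\xi\le0$ and to 0 for $\xi\ge X$, with
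$$|F'(\xi)|=k_0\big(1-e^{-\min\{\xi,X-\xi\}/M}\big),\qquad0\le\xi\le X.$$
The length $X$ is determined by $\int|F'|=|\ln\sigma|$. On $(0,X)$ we have $|F'|+M|F''|=k_0$ wherever $F''$ exists. Hence the right-hand side of (14) is at most $\nu k_0+Mk_0^2\le\epsilon$.

Integration along each edge shows that $y_i=\Psi(x_i)$, with $\Psi(0)=0$, satisfies (12) for $r_*=e^X$. Finally, $k_0(X-2M)\le|\ln\sigma|$, so $X\le\nu|\ln\sigma|/\epsilon+C_\sigma$. This gives the upper bound. ∎

For fixed $\sigma$, we have $R(\sigma,\epsilon)=\Theta(e^{|\ln\sigma|/(2\epsilon)})$. Passing from all bearings of a solid formation to the eight lattice neighbors therefore changes the base from $e$ to $1+\sqrt2$.

### C. Comparison with the Linear Control Law

The position–velocity law of [1] is
$$u_i=-\sum_{j:(i,j)\in\mathcal E}P_{ij}\big[k_p(p_i-p_j)+k_v(v_i-v_j)\big]. \tag{15}$$
We apply it here without any delay.

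**Theorem 6.** Fix $k_p,k_v>0$ and a positive $\sigma\ne1$. There are $\epsilon_*,C_1>0$, depending only on these three numbers, with the following property. On the square lattice, let $c\equiv0$, and let $s$ move monotonically from 1 to $\sigma$ during $[0,T]$, with $|\dot s|\le1$. If $T\ge1$ and $N\ge C_1T$, then (15) gives
$$\operatorname{err}(p(T))\ge\epsilon_*.$$

*Proof.* Constants in this proof may depend on $k_p,k_v,\sigma$. Let $v_f$ collect the follower velocities, and let $\hat v$ be $v$ with its follower entries set to zero. Write $\|y\|_{\mathcal B}^2=y^T\mathcal By$, so that $\|\hat v\|_{\mathcal B}^2=8\dot s^2$.

The function $V=\|v_f\|^2+k_p\|p\|_{\mathcal B}^2$ vanishes at $t=0$, and
$$\dot V=2k_p\hat v^T\mathcal Bp-2k_v(v-\hat v)^T\mathcal Bv\le2k_p\|\hat v\|_{\mathcal B}\|p\|_{\mathcal B}+\frac{k_v}2\|\hat v\|_{\mathcal B}^2\le C|\dot s|(1+V).$$
Since $\int_0^T|\dot s|\,dt=|\sigma-1|$, we get $V\le C$ on $[0,T]$. Consequently $\|p_i(T)-x_i\|\le CT$ for all $i$.

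Let $j$ be the largest integer with $\lambda^j\le N-2$. At time $T$ we have $|\hat S(\lambda^j)-1|\le CT/N$. Summing Lemma 4(b) gives
$$|\hat S(\lambda^k)-1|\le C\lambda^{-k/2}+CT/N,\qquad0\le k\le j.$$
Choose a constant $k$, and then $C_1$, large enough that $k\le j$, $\hat S(\lambda^k)>0$, and $|\ln\hat S(\lambda^k)|\le\frac12|\ln\sigma|$. If $\operatorname{err}(p(T))\le\epsilon\le\pi/12$, Lemma 4(a) yields $\frac12|\ln\sigma|\le C(k+1)\epsilon$. This bounds $\epsilon$ below by a positive constant. ∎

For comparison, suppose also that $|\dot s/s|\le2|\ln\sigma|/T$. By concavity, (11) holds when $a\ln(1+T/2)=|\ln\sigma|$. With $\eta$ small, law (10) then has error at most $(1+o(1))|\ln\sigma|/(2\ln T)$ as $T\to\infty$, uniformly in $N$.

### D. Acceleration Saturation

Now remove all delays and allow a central controller that knows the entire maneuver at time 0. Define $T_\beta^*$ as in Problem 1, with (1) replaced by $\|\ddot p_i\|\le\beta$ for all agents.

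**Theorem 7.** Write $R=R(\sigma,\epsilon)$. There is an absolute constant $C_2$ such that every formation satisfies
$$\beta(T_\beta^*)^2\le C_2\,\epsilon R,$$
and every $(N,h,\varrho)$-solid formation with $C_2\le R^{1/\kappa}\le N$ satisfies
$$\beta(T_\beta^*)^2\ge\epsilon R^{1/\kappa}/C_2 .$$

*Proof.* Consider the radial configuration from the proof of Theorem 3. An agent at radius $r\in[1,R]$ is displaced by
$$r\big[(R/r)^a-1\big]\le aR\quad\text{if }\sigma\ge1,\qquad r\big[1-(r/R)^b\big]\le bR\quad\text{if }\sigma\le1.$$
Agents at radius below 1 move no farther than those at radius 1. The first stage of that motion can thus be completed in time $C\sqrt{\epsilon R/\beta}$. The second stage may be as slow as necessary.

For the lower bound, let $T$ be feasible and put $r_*=e^{-C_0-1}R^{1/\kappa}$. For $C_2$ large enough, $2\le r_*\le N$. At time $T$, (3) gives $\ln S(r_*)\ge\epsilon$ if $\sigma>1$, and $\ln S(r_*)\le-\epsilon$ if $\sigma<1$. In both cases $|S(r_*)-1|\ge\epsilon/2$, so some agent has moved at least $\epsilon r_*/2$. Starting from rest, it can move at most $\beta T^2/2$. Hence $\beta T^2\ge\epsilon r_*$. ∎

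The two bounds match up to constants when $\varrho=\infty$. Under the same input bound, a translation by $D$ can be completed with zero bearing error in any time exceeding $2\sqrt{D/\beta}$.

## V. Conclusions

Bearings are invariant under both translation and scaling, but the two maneuvers have very different speed limits. For sufficiently large solid or nondegenerately triangulated formations with two central leaders, finite information speed makes the time to rescale exponential in $1/\epsilon$. We determined this time up to constants for solid formations with all bearings constrained, and for the square lattice with a fixed scale factor and small tolerance.

The lower bounds do not cover thin formations or leaders spread throughout the formation, and their absolute constants have not been optimized. The exact base for other sparse graphs, including the triangular lattice, remains open. It is also open whether the optimal exponents can be attained from relative measurements alone.

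## Appendix: Preliminaries on Box Splines

Let $\Xi=\{(1,0),(0,1),(1,1),(1,-1)\}$, and let $t_g$, $g\in\Xi$, be independent and uniform on $[-1/2,1/2]$. Let $Z$ be the density of $\sum_gt_gg$, known as the Zwart–Powell box spline. Let $Z_g$ be the density of the same sum with the term $g$ omitted. We use the following standard facts [15]:

(a) $Z$ is $C^1$, even, nonnegative, and supported in the disk of radius $\sqrt{10}/2<2$;

(b) the integer translates of $Z$ sum to one, as do those of each $Z_g$;

(c) $\partial_gZ(y)=Z_g(y+g/2)-Z_g(y-g/2)$.

Index the agents by their lattice points, and define $f(y)=\sum_xZ(y-x)p_x$ for $\|y\|\le N-2$. Summation by parts gives
$$\sum_x\partial_gZ(y-x)\,p_x=\sum_xZ_g(y-x-g/2)\,(p_{x+g}-p_x). \tag{16}$$
Thus, with $W_{g,x}(y)=Z_g(y-x-g/2)$,
$$\partial_gf(y)=\sum_xW_{g,x}(y)\,(p_{x+g}-p_x),\qquad W_{g,x}\ge0,\qquad\sum_xW_{g,x}(y)=1. \tag{17}$$
Only edges whose endpoints are within distance 2 of $y$ contribute. For $p_x=x$, (17) gives $\partial_gf=g$, and evenness gives $f(0)=0$. Hence $\sum_xZ(y-x)x=y$. For general $p$, the vector $f(y)-y$ is therefore a convex combination of the displacements $p_x-x$ with $\|x-y\|<2$.
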